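# A Continuum of Minimax Rates for Zero-Shot Domain Adaptation from Exact Source Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-shot domain adaptation by hypothesis transfer, the response of an unseen domain at a test input is predicted from the hypotheses of $T$ seen domains. Model collaboration evaluates these hypotheses only at the test input. We ask which rates are optimal when they may be evaluated anywhere. We consider binary responses, exact source hypotheses, and independent domains from an arbitrary distribution. If only the value at the test input is observed, or if the whole hypothesis must be predicted, the minimax expected error is known to be $O(1/T)$ whenever it tends to zero. We show that this dichotomy fails when whole hypotheses are observed and one value is predicted. For every nondecreasing $u$ with $u(1)=4$ and $u(2^n)\le u(n)+1$, we construct a task class with minimax error $\Theta(u(T)/T)$. We construct another with minimax error $\Theta(\ln\ln T/T)$. Consequently, no integer-valued dimension determines the rate. On this last class, and on those with unbounded $u$, one evaluation per source hypothesis attains the optimal rate, whereas every method confined to the test input has worst-case error at least $1/2$.

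**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Minimax lower bounds, Privileged information

## 1 Introduction

A company that launches a product has no sales records for it, but it may own trained predictors for many older products. *Zero-shot domain adaptation* (ZSDA) uses descriptions of the products, called domain attributes, to carry this knowledge over to the new one. Sakai [18] showed how to do so without the source data. That method, *model collaboration* (MC), evaluates $T$ source hypotheses at a test input $x'$ and regresses the resulting values on the attributes.

MC discards everything that a source hypothesis says about other inputs. To see how far it can be improved, one has to allow methods that read the whole hypothesis. Such a method observes a function for each seen domain but is scored on a single value for the unseen one.

For binary responses and exact hypotheses, this problem lies between two well-understood ones. Observing and predicting the value at $x'$ is binary classification. Observing and predicting the whole hypothesis is multiclass classification. In both, every learnable class has error $O(1/T)$ [4, 10, 16], and it is natural to expect the same in between.

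In this paper, we show that this expectation is false (see Table 1). We define a task class $\mathcal F_u$ on which a simple rule has leave-one-out error at most $u(n)/n$ on any $n$ domains. We then prove the following distribution-free results on the expected error.

- If $u$ is nondecreasing, $u(1)=4$, and $u(2^n)\le u(n)+1$, the minimax error is $\Theta(u(T)/T)$. This gives, for example, the rates $(\log^*T)^\theta/T$ for all $0<\theta\le1$, where $\log^*$ is the iterated logarithm (Theorem 5).
- For a suitable $u$ of order $\ln\ln n$, the minimax error is $\Theta(\ln\ln T/T)$ (Theorem 7).
- For every nondecreasing unbounded $u\ge4$, however slowly it grows, the rate $O(1/T)$ is unattainable on $\mathcal F_u$, and MC cannot beat a coin flip in the worst case (Corollary 8).

The lower bounds hold for all randomized rules, with no computational restriction.

**Table 1.** Minimax expected error of learnable classes, for binary responses and exact source hypotheses.

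| Observed per seen domain | Predicted | Error |
|---|---|---|
| Value at $x'$ | Value at $x'$ | Always $O(1/T)$ [10] |
| Whole hypothesis | Whole hypothesis | Always $O(1/T)$ [4, 16] |
| Whole hypothesis | Value at $x'$ | A continuum of distinct rates (this paper) |

## 2 Related Work

The estimation error bound for MC in [18] consists of a source error term and a complexity term, which is $O(1/\sqrt T)$ for bounded linear models. We set the source error to zero and study the restriction to the test input. Dwork et al. [5] characterize the number of domains needed in a different problem, where one classifier must serve most domains.

The rate $1/T$ is pervasive in realizable classification. It holds for binary classes [8, 10] and partial concept classes [1]. Multiclass learnability is characterized by the DS dimension [3, 4], and Pabbaraju [16] recently proved that this dimension bounds the one-inclusion density, which gives the rate $1/T$ there too. Boosting removes all but polylogarithmic factors from a learning curve [6], and removes these as well when the weak hypotheses have finite VC dimension [13]. Extra logarithms are known to be necessary for particular algorithms, such as AdaBoost [12]. Our extra factors are necessary for every algorithm.

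The values of a source hypothesis away from $x'$ are *privileged information* in the sense of Vapnik and Vashist [20]. The theory in [17] gives conditions under which such information accelerates learning. Chain-of-thought supervision is another instance, for which Li [14] obtains the rate $1/T$ from the DS dimension of the next-token class. Hanneke et al. [9] exhibit a wide range of end-to-end sample complexities as functions of the generation length. Our range concerns the dependence on the sample size for one fixed class. We know of no earlier example of these rates in realizable, distribution-free prediction of a binary label from independent samples.

We use several classical tools: graph orientations as predictors [10], parity-based secret sharing (cf. [19]), Biggs's groups of large girth [2], and multiplicative weights with redistribution [11, 15]. Our contribution is the construction of graphs that are dense globally and sparse on every small set of domains.

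## 3 Problem Setting and Background

This section fixes the model and recalls what is known about methods such as MC.

### 3.1 Problem Setting

Let $\mathcal A$ and $\mathcal X$ be countably infinite sets of attribute vectors and inputs, and fix a test input $x'\in\mathcal X$. A *task class* $\mathcal F$ is a set of functions $f\colon\mathcal A\times\mathcal X\to\{0,1\}$. The source hypothesis of a domain $a$ is $f(a,\cdot)$.

Attributes $a^{(1)},\dots,a^{(T)}$ are drawn independently from an unknown distribution $\eta$. A *rule* receives the pairs $(a^{(t)},f(a^{(t)},\cdot))$ and returns $\widehat g\colon\mathcal A\to\{0,1\}$. Rules are measurable and may be randomized. The risk and the minimax error are

$$R_{\mathrm U}(\widehat g):=\Pr_{z\sim\eta}[\widehat g(z)\ne f(z,x')],\qquad
\mathcal E_T(\mathcal F):=\inf_{\text{rules}}\ \sup_{\eta,\ f\in\mathcal F}\mathrm E[R_{\mathrm U}(\widehat g)].$$

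We call $\mathcal F$ *learnable* if $\mathcal E_T(\mathcal F)\to0$. Allowing real predictions under the $\ell_p$ loss, as in [18], changes $\mathcal E_T$ by a factor of at most $2^p$, since predictions can be rounded.

### 3.2 Fixed-Input Rules

A *fixed-input rule* uses only the pairs $(a^{(t)},f(a^{(t)},x'))$. MC is such a rule, whatever its model class, loss, and regularizer.

If $\{f(\cdot,x'):f\in\mathcal F\}$ has VC dimension $d<\infty$, some fixed-input rule has expected risk at most $d/(T+1)$ [10]. If $d=\infty$, every fixed-input rule has worst-case expected risk at least $1/2$. Indeed, the uniform distribution on $N$ shattered attributes with uniformly random labels forces risk at least $(1-T/N)/2$, and $N$ is arbitrary.

## 4 Proposed Construction

We first define the task classes and then a rule for them.

### 4.1 Task Classes

For every finite $J\subset\mathcal A$ with $|J|\ge2$ and every $z\in J$, reserve a distinct input $x_{J,z}\ne x'$. The other domains of $J$ jointly predict the response of $z$ by the parity

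$$q_{J,z}(f):=\bigoplus_{a\in J\setminus\{z\}}f(a,x_{J,z}).$$

For a nondecreasing $u\colon\{1,2,\dots\}\to[1,\infty)$, let $\mathcal F_u$ consist of all $f$ such that

$$\#\{z\in J: q_{J,z}(f)\ne f(z,x')\}\le u(|J|)\quad\text{for every such }J.\tag{1}$$

The form of the source hypotheses is inessential. Enumerate $\mathcal X\setminus\{x'\}=\{x_1,x_2,\dots\}$, and replace $f(a,\cdot)$ by the linear function on $\mathbb R^2$ with coefficients $\big(f(a,x'),\sum_j3^{-j}f(a,x_j)\big)$. The two descriptions determine each other. Our minimax rates therefore also occur for bounded linear source hypotheses given to infinite precision, with test input $(1,0)$.

### 4.2 Parity Rule

Let $S$ be the set of seen attributes. The *parity rule* predicts $f(z,x')$ if $z\in S$, and $q_{S\cup\{z\},z}(f)$ otherwise. Like MC, it evaluates each source hypothesis at most once per prediction.

Condition (1) constrains all subsets of the seen domains simultaneously. A better rule might therefore combine the predictions of many subsets, as voting and boosting do. We show next that, for slowly growing $u$, no rule gains more than a constant factor.

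## 5 Theoretical Analysis

We reduce the lower bound to a problem about graphs and then give two constructions.

### 5.1 Notations and Assumptions

All graphs are finite and have at least one vertex. For a vertex set $W$ of a graph $H$, let $e(W)$ be the number of edges inside $W$. Define

$$\operatorname{dens}(H):=\frac{|E(H)|}{|V(H)|},\qquad D(H):=\max_{W\ne\emptyset}\frac{e(W)}{|W|}.$$

If $D(H)\le k$ for an integer $k$, then $H$ has an orientation with all out-degrees at most $k$ [7].

For a finite $I\subset\mathcal A$, an *$I$-graph* has bits $(b_a(v))_{a\in I}$ at each vertex $v$ and a color in $I$ on each edge. Each vertex meets at most one edge of each color. An edge of color $z$, called a $z$-edge, changes $b_z$ and no other bit.

A *flip system* on a finite $A\subset\mathcal A$ consists of an $A$-graph $\Gamma$ and, for each $I\subseteq A$, an $I$-graph $\Gamma_I$ with a map $\pi_I\colon V(\Gamma)\to V(\Gamma_I)$. We require that

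- $\pi_I$ preserves the bits indexed by $I$;
- $\pi_I$ maps each $z$-edge onto a $z$-edge if $z\in I$, and to a single vertex if $z\notin I$.

The *density* of the system is $\operatorname{dens}(\Gamma)$. Its *size* is the largest of $|A|$, $|V(\Gamma)|$, and the numbers $|V(\Gamma_I)|$. Informally, a $z$-edge of $\Gamma$ joins two states that the other domains cannot distinguish, and $\Gamma_I$ describes what is visible within $I$.

### 5.2 Results

We begin with the upper bound.

**Lemma 1.** *For every $T\ge1$, the parity rule has expected risk at most $u(T+1)/(T+1)$ on $\mathcal F_u$.*

*Proof.* Draw $T+1$ independent attributes, let $J$ be the set they form, and predict each from the other $T$. An error at $z$ requires that $z$ was drawn exactly once and that $q_{J,z}(f)\ne f(z,x')$. By (1), there are at most $u(T+1)$ errors. Exchangeability gives the claim. □

A dense flip system with sparse local graphs gives a lower bound.

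**Lemma 2.** *Suppose that a flip system has $|A|\le T$, and that each $\Gamma_I$ with $I\ne\emptyset$ has an orientation with out-degrees at most $u(|I|)$. Then*

$$\mathcal E_T(\mathcal F_u)\ge\frac{\operatorname{dens}(\Gamma)}{\mathrm e\,(T+1)}.$$

*Proof.* Let $v\in V(\Gamma)$, and put $b_z(v)=0$ for $z\notin A$. We define a bit $Q_{J,z}(v)$ for each reserved input $x_{J,z}$. If $z\notin A$, it is $0$. If $z\in A$, put $I=J\cap A$. Then $Q_{J,z}(v)$ is the bit $b_z$ at the head of the $z$-edge meeting $\pi_I(v)$, or $b_z(v)$ if there is no such edge. The number of $z\in J$ with $Q_{J,z}(v)\ne b_z(v)$ is the out-degree of $\pi_{J\cap A}(v)$, which is at most $u(|J|)$.

Choose $v$ uniformly and generate $f$ as follows. Set $f(a,x')=b_a(v)$. Independently for each $(J,z)$, draw the bits $(f(a,x_{J,z}))_{a\in J\setminus\{z\}}$ uniformly among the vectors of parity $Q_{J,z}(v)$. Set all other values to zero. Then $f\in\mathcal F_u$.

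Let $vv'$ be a $z$-edge of $\Gamma$. We claim that $(f(a,\cdot))_{a\ne z}$ has the same law given $v$ as given $v'$. The values at $x'$ agree. For an input $x_{J,z'}$ there are three cases.

- If $z\notin J$, then $\pi_{J\cap A}(v)=\pi_{J\cap A}(v')$, so the parities agree.
- If $z=z'$, the two projections lie on the same $z$-edge, so the parities again agree.
- If $z\in J\setminus\{z'\}$, the bit of $z$ is omitted, and the remaining bits are uniform for either parity.

This proves the claim.

Let $\eta$ put mass $1/(T+1)$ on each element of $A$ and the remaining mass on one attribute outside $A$. For $z\in A$, the event that the test attribute is $z$ and that $z$ is unseen has probability

$$\frac1{T+1}\Big(1-\frac1{T+1}\Big)^T\ge\frac1{\mathrm e\,(T+1)}.$$

On this event, the error probabilities of any rule given the two ends of a $z$-edge sum to one. Summing over all edges and dividing by $|V(\Gamma)|$ gives the bound. □

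We build flip systems by alternating two operations. The first removes short cycles from all local graphs.

**Lemma 3.** *Given a flip system of size $s$ and an integer $R\ge1$, there is a flip system on the same set, with the same density, such that each new local graph $\Gamma_I'$ has no cycle of length at most $R$ and satisfies $D(\Gamma'_I)\le D(\Gamma_I)$. Its size is at most $s\,\big[((s^2+1)^R)!\big]^{2^s}$.*

*Proof.* Fix $I$. Call a word over the alphabet $E(\Gamma_I)$ *reduced* if no two consecutive letters are equal. Following Biggs [2], associate with each letter $\epsilon$ an involution $\tau_\epsilon$ of the reduced words of length at most $R$. It deletes the last letter if that letter is $\epsilon$. Otherwise, it appends $\epsilon$ if the length is below $R$, and does nothing if the length is $R$.

Let $G_I$ be the group generated by these involutions, acting on the right. Then $|G_I|\le((s^2+1)^R)!$. If $\epsilon_1\cdots\epsilon_j$ is reduced and $1\le j\le R$, then $\tau_{\epsilon_1}\cdots\tau_{\epsilon_j}$ moves the empty word, so it is not the identity.

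Let $\Gamma'_I$ have vertex set $V(\Gamma_I)\times G_I$. For each edge $\epsilon=ww'$, join $(w,\gamma)$ to $(w',\gamma\tau_\epsilon)$.

Let $\Gamma'$ have vertex set $V(\Gamma)\times\prod_IG_I$. For each $z$-edge $vv'$, join $(v,(\gamma_I)_I)$ to $(v',(\gamma'_I)_I)$, where $\gamma'_I=\gamma_I\tau_{\pi_I(vv')}$ if $z\in I$ and $\gamma'_I=\gamma_I$ otherwise.

Bits and colors are inherited. The maps $(v,(\gamma_J)_J)\mapsto(\pi_I(v),\gamma_I)$ make this a flip system of the stated size. Each vertex of $\Gamma$ has equally many copies, all of its own degree, so the density is unchanged.

Consecutive edges of a cycle in $\Gamma'_I$ have different colors. The cycle therefore spells a reduced word whose product is the identity, and so its length exceeds $R$.

Finally, let $W\subseteq V(\Gamma'_I)$ contain $n_w$ copies of each vertex $w$. Then

$$e(W)\le\sum_{ww'\in E(\Gamma_I)}\min(n_w,n_{w'})=\sum_{j\ge1}e(\{w:n_w\ge j\})\le D(\Gamma_I)\,|W|.\qquad\square$$

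The second operation raises the density by $1/2$. It has little effect on a local graph that has no short cycles and receives few new domains.

**Lemma 4.** *Suppose that a flip system on $A$ has size $s$ and that no $\Gamma_I$ has a cycle of length at most $R$. Let $B$ be a set of $|V(\Gamma)|$ new attributes. There is a flip system on $A\cup B$, of size at most $s(s+1)^s$ and density $\operatorname{dens}(\Gamma)+1/2$, such that for all $I\subseteq A$ and $C\subseteq B$,*

$$D(\Gamma'_{I\cup C})\le\max\Big\{2,\ D(\Gamma_I)+\min\Big(1,\frac{|C|}R\Big)\Big\}.\tag{2}$$

*Proof.* For an $I$-graph $H$ and $C\subseteq B$, define an $(I\cup C)$-graph $H[C]$ as follows. Its vertices are the pairs $(w,\sigma)$, where $w\in V(H)$ and $\sigma\colon C\to V(H)\cup\{*\}$ takes the value $*$ at most once. The old bits are those of $w$, and $b_c=1$ exactly when $\sigma(c)=*$. There are two kinds of edges.

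- For each edge $ww'$ of $H$, join $(w,\sigma)$ to $(w',\sigma)$ with the same color.
- If $\sigma$ has no star and $\sigma(c)=w$, a *new* edge of color $c$ joins $(w,\sigma)$ to the vertex obtained by replacing $\sigma(c)$ with $*$.

Set $\Gamma'=\Gamma[B]$ and $\Gamma'_{I\cup C}=\Gamma_I[C]$. Map $(v,\sigma)$ to $(\pi_I(v),\pi_I\circ\sigma|_C)$, with $\pi_I(*)=*$. Old edges are mapped as required. A $c$-edge is mapped to a $c$-edge if $c\in C$ and is collapsed otherwise. We thus have a flip system of the stated size.

Let $N=|V(\Gamma)|=|B|$. There are $N^N$ maps $\sigma$ without a star and $N\cdot N^{N-1}$ with one. Half of the vertices of $\Gamma'$ are therefore starred, and they correspond bijectively to the new edges. The density increases by $1/2$.

To prove (2), order $C$. Consider a new $c$-edge of $\Gamma_I[C]$ with star-free end $(w,\sigma)$. Charge it to this end if $c$ is the first element with $\sigma(c)=w$, and to the starred end otherwise. Each vertex is charged at most once. Moreover, every charged vertex $(w,\sigma')$ satisfies $w\in\sigma'(C)$, since at a charged starred end an earlier element still has the value $w$.

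For a vertex set $W$, put $W_\sigma=\{w:(w,\sigma)\in W\}$. The charging gives

$$e(W)\le\sum_\sigma\big[e(W_\sigma)+\min(|W_\sigma|,|C|)\big].$$

If $|W_\sigma|\le R$, then $W_\sigma$ induces a forest, and its term is at most $2|W_\sigma|$. Otherwise, its term is at most $(D(\Gamma_I)+\min(1,|C|/R))|W_\sigma|$. Summing proves (2). □

By choosing $R$ at each stage, we control how many domains it takes to see that stage's increase in density. This gives the main result.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $u$ be nondecreasing, with $u(1)=4$ and $u(2^n)\le u(n)+1$ for all $n\ge1$. Then, for every $T\ge1$,*

$$c_0\,\frac{u(T)}T\le\mathcal E_T(\mathcal F_u)\le2\,\frac{u(T)}T.$$

*Proof.* The upper bound follows from Lemma 1 and $u(T+1)\le u(2^T)\le u(T)+1$.

For the lower bound, let $R_k=\min\{n:u(n)\ge k+3\}$ whenever this exists. Start from the system on the empty set whose graphs are single vertices. At stage $k=1,\dots,L$, apply Lemma 3 and then Lemma 4, both with $R=R_k$. Let $B_k$ be the set of attributes added at stage $k$. The resulting system has density $L/2$.

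We first check the local graphs. For $|I|=n\ge1$, the two lemmas give

$$D(\Gamma_I)\le2+\sum_{k=1}^L\min\Big(1,\frac{|I\cap B_k|}{R_k}\Big).$$

At most $\lfloor u(n)\rfloor-3$ indices satisfy $R_k\le n$. The other terms sum to at most $\sum_k|I\cap B_k|/n=1$. Hence $D(\Gamma_I)\le\lfloor u(n)\rfloor$, and the orientations required by Lemma 2 exist.

We next bound the size $s_k$ after stage $k$, where $s_0=1$. By the size bounds in Lemmas 3 and 4, there is an absolute integer $\kappa$ such that $s_k$ is at most the $\kappa$-fold iterate of $n\mapsto2^n$ at $\max(s_{k-1},R_k)$. Therefore

$$u(s_k)\le\max\{u(s_{k-1}),u(R_k)\}+\kappa.$$

We have $u(R_1)=4$. For $k\ge2$, we have $2\le R_k\le2^{R_k-1}$, so $u(R_k)\le u(R_k-1)+1<k+4$. Induction gives

$$u(s_k)\le4+(\kappa+1)k.\tag{3}$$

If $u(T)>\kappa+5$, let $L\ge1$ be the largest integer with $4+(\kappa+1)L<u(T)$. Then $R_1,\dots,R_L$ exist, and (3) implies $s_L<T$. If $u(T)\le\kappa+5$, put $L=1$ and use instead the system with one attribute and a single edge, which has density $1/2$.

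In both cases, $u(T)\le4+(\kappa+1)(L+1)\le(2\kappa+6)L$. Lemma 2 now gives

$$\mathcal E_T(\mathcal F_u)\ge\frac{L}{2\mathrm e\,(T+1)}\ge\frac{u(T)}{4\mathrm e\,(2\kappa+6)\,T}.\qquad\square$$

In Lemma 4, each new domain stores an entire earlier state. The number of domains then grows like a tower, which limits the construction to $\log^*T$. To go further, we let each new domain store only the earlier bits. This needs far fewer domains, and it requires a different proof of sparsity.

**Lemma 6.** *Let $u_0(n)=1280\ln(32\log_2(4n))$. For every $L\ge1$, there is a flip system on at most $2^{2^L}$ attributes, with density $L/2$, in which each $\Gamma_I$ with $I\neq\emptyset$ has an orientation with out-degrees at most $u_0(|I|)$.*

*Proof.* **Construction.** Let $A$ be the disjoint union of *levels* $B_1,\dots,B_L$ of sizes $N_k=\prod_{j<k}(N_j+1)$. Since $N_1=1$ and $N_{k+1}+1\le(N_k+1)^2$, we have $|A|\le N_{L+1}\le2^{2^L}$.

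For $I\subseteq A$, put $I_k=I\cap B_k$. A *$k$-pattern* is a sequence $(y_1,\dots,y_k)$ with $y_j\in I_j\cup\{0\}$, where $0$ is an extra symbol. A vertex of $\Gamma_I$ is a tuple $v=(\sigma_1,\dots,\sigma_L)$. Here $\sigma_k$ assigns to each element of $I_k$ either a $(k-1)$-pattern or a star, with at most one star. The bits equal to $1$ are those of the starred elements. Let $y_k(v)$ be the starred element of $I_k$, or $0$ if there is none, and write $y_{\le k}(v)=(y_1(v),\dots,y_k(v))$.

If $\sigma_k$ has no star and $\sigma_k(c)=y_{\le k-1}(v)$, a $c$-edge joins $v$ to the vertex obtained by replacing $\sigma_k(c)$ with a star.

Set $\Gamma=\Gamma_A$. The map $\pi_I$ forgets the entries of attributes outside $I$ and replaces those attributes by $0$ in the stored patterns. It preserves $c$-edges for $c\in I$ and collapses the others, so this is a flip system.

In $\Gamma$ there are exactly $N_k$ patterns of length $k-1$. As in Lemma 4, half of the choices of $\sigma_k$ have a star. Each star at each vertex corresponds to exactly one edge, so the density is $L/2$.

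**A potential.** Fix $I$ with $|I|=n\ge1$. For each vertex $v$ and $k=L,\dots,0$, we define a list $\mathcal C_k(v)$ of *candidates*, which are $k$-patterns with positive weights. The list depends only on $\sigma_{k+1},\dots,\sigma_L$, and its total weight is at most

$$Z_k:=1+\frac1n\sum_{j>k}|I_j|\in[1,2].$$

The list $\mathcal C_L(v)$ is empty. Given $\mathcal C_k(v)$, let $W_c$ be the total weight of its candidates ending in the symbol $c$, and let $t=y_k(v)$. Obtain $\mathcal C_{k-1}(v)$ in three steps.

1. Multiply the weight of each candidate ending in $t$ by $\rho:=(3W_t+Z_k)/(4W_t)\ge1$, and halve all other weights.
2. Delete the last symbol of every candidate.
3. For each $c\in I_k\setminus\{t\}$, add the candidate $\sigma_k(c)$ with weight $W_c/4+1/n$.

The new total weight is at most

$$\frac{3W_t+Z_k}4+\Big(\frac12+\frac14\Big)(Z_k-W_t)+\frac{|I_k|}n=Z_{k-1}.$$

Put $\lambda(w)=\log_2(4/w)$, which is at least $1$ for every candidate weight $w$. The *score* of a candidate $y$ of weight $w$ in $\mathcal C_k(v)$ is $4^{\delta}\lambda(w)$, where $\delta$ is the Hamming distance from $y$ to $y_{\le k}(v)$. Let $K_k(v)$ be the minimum of all these scores and the cap $32\lambda(1/n)$. Then

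$$1\le K_k(v)\le32\log_2(4n).\tag{4}$$

The update does not increase the score of a candidate ending in $t$. For any other candidate, $\delta$ drops by one and $\lambda$ rises by one, so its score is at least halved. Thus $K_{k-1}(v)\le K_k(v)$.

**The orientation.** Order each level. Consider a $c$-edge with $c\in I_k$, star-free end $v$, and starred end $v'$. The two ends have the same list $\mathcal C_k$, and their patterns differ only at position $k$. Hence

$$K_k(v)/4\le K_k(v')\le4K_k(v).\tag{5}$$

Put $\lambda_c=\lambda(W_c/4+1/n)$. Call the edge *strong* if $\lambda_c\le K_k(v)/8$, and *dominant* if $W_c>Z_k/2$. Direct it away from $v$ if it is dominant or if it is the first strong edge of level $k$ at $v$. Otherwise, direct it away from $v'$.

At most one edge of level $k$ at $v$ is dominant, and $v'$ meets only one edge of level $k$. Every vertex therefore has at most two outgoing edges per level. We claim that the tail $\bar v$ of the edge satisfies

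$$K_{k-1}(\bar v)\le\Big(1-\frac1{640}\Big)K_k(\bar v).\tag{6}$$

Suppose first that the edge is strong. Let $c_1$ be the color of the first strong edge of level $k$ at $v$. If $\bar v=v'$, then $c_1\ne c$. In either case, $c_1$ is unstarred at $\bar v$ and stores $y_{\le k-1}(\bar v)$. Step 3 therefore adds a candidate of score $\lambda_{c_1}\le K_k(v)/8$. By (5), this is at most $K_k(\bar v)/2$, which proves (6).

Suppose next that the edge is not strong. By (5),

$$K_k(\bar v)<32\lambda_c\le32\lambda(1/n),$$

so $K_k(\bar v)$ is the score of some candidate, say of weight $w$. Let $t=y_k(\bar v)$. If this candidate does not end in $t$, its score is at least halved, and (6) holds.

Assume that it ends in $t$. If the edge is dominant, then $t=0$ and $W_t<Z_k/2<W_c$. Otherwise, $t=c$ and $W_t\le Z_k/2$. In both cases $0<W_t\le\min(W_c,Z_k/2)$, so

$$\rho\ge\max\Big\{\frac54,\ \frac1{4W_c}\Big\}.$$

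Since $19\log_2(5/4)>6$, it follows that

$$\lambda(w)\le K_k(\bar v)<32\lambda_c\le32\log_2\frac{16}{W_c}\le32(6+\log_2\rho)\le640\log_2\rho.$$

The update lowers $\lambda(w)$ by $\log_2\rho$ and leaves $\delta$ unchanged. This proves (6).

By (4), (6), and monotonicity, a vertex has outgoing edges at no more than $640\ln(32\log_2(4n))$ levels. Its out-degree is therefore at most $u_0(n)$. □

**Theorem 7.** *For the function $u_0$ of Lemma 6 and every $T\ge4$,*

$$\frac{\lfloor\log_2\log_2T\rfloor}{2\mathrm e\,(T+1)}\le\mathcal E_T(\mathcal F_{u_0})\le\frac{u_0(T+1)}{T+1}.$$

*In particular, $\mathcal E_T(\mathcal F_{u_0})=\Theta(\ln\ln T/T)$.*

*Proof.* Apply Lemma 2 to the system of Lemma 6 with $L=\lfloor\log_2\log_2T\rfloor$. Lemma 1 gives the upper bound. □

We close with the consequences for MC and for dimension-based bounds.

**Corollary 8.**

1. *Let $u\ge4$ be nondecreasing and unbounded. Then $T\,\mathcal E_T(\mathcal F_u)\to\infty$. Moreover, for every $T$, every fixed-input rule has worst-case expected risk at least $1/2$ on $\mathcal F_u$.*
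2. *There are no map $\dim$ from task classes to a countable set and no function $\Psi$ such that $\mathcal E_T(\mathcal F)=\Theta(\Psi(\dim\mathcal F,T))$ for all learnable $\mathcal F$. This holds even if the implicit constants may depend on $\mathcal F$.*

*Proof.* For the first part, choose $n_1\ge2$ and $n_{j+1}>2^{n_j}$ with $u(n_j)\ge4+j$ for all $j$. The function $u'(n)=4+\#\{j:n_j\le n\}$ is unbounded, is at most $u$, and satisfies the assumptions of Theorem 5. Since $\mathcal F_{u'}\subseteq\mathcal F_u$, we obtain $T\,\mathcal E_T(\mathcal F_u)\to\infty$. By Section 3.2, $\{f(\cdot,x'):f\in\mathcal F_u\}$ must then have infinite VC dimension, which gives the bound for fixed-input rules.

For the second part, Theorem 5 applies to $u_\theta(n)=4+(\log^*n)^\theta$ for every $\theta\in(0,1]$, because $\log^*1=0$ and $\log^*(2^n)=\log^*n+1$. These uncountably many classes are learnable and have pairwise inequivalent rates, but two of them must receive the same value of $\dim$. □

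## 6 Conclusions

We studied ZSDA with binary responses and exact source hypotheses that may be evaluated away from the test input. On our classes with unbounded $u$, this freedom lowers the worst-case error from at least $1/2$ to at most $u(T+1)/(T+1)$, with no more evaluations than MC uses. We proved that this rate is optimal for a continuum of slowly growing $u$ and for a function of order $\ln\ln n$. No integer-valued dimension can therefore describe the optimal rates.

The classes are constructed examples, and they say nothing about the performance of MC on typical data. We also have not classified all possible rates. In particular, we do not know whether a factor strictly between $\log^*T$ and $\ln\ln T$, such as $\ln\ln\ln T$, can occur.
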